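# Deterministic Linear-Time Algorithms for Adaptive Submodular Maximization: The Exact Cost of Removing Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive stochastic greedy policy of Tang (2020) uses random sampling to achieve a $1-1/\mathrm e-\epsilon$ approximation ratio under a cardinality constraint with $O(n\log\frac1\epsilon)$ function evaluations. We determine what it costs to remove the randomness when marginal utilities can be evaluated on top of observed states. We first show that lazy evaluation with a fixed budget per round achieves the same ratio deterministically with $O(n/\epsilon)$ evaluations. We then show that, for large instances and small $\epsilon$, $(1+o(1))\frac{n}{2\mathrm e\epsilon}$ evaluations are sufficient and necessary. The lower bound follows from a general trade-off: with $cn$ evaluations, no deterministic policy can asymptotically beat $1-(1+1/c)^{-c}$. For a partition matroid constraint, we give a deterministic $1/2$-approximation with $19n$ evaluations that does not require fully adaptive submodularity. No deterministic policy achieves a larger constant, however many evaluations it makes.

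## 1. Introduction

In applications of submodular maximization such as active learning and sensor placement, evaluating the objective is often the dominant cost. The greedy algorithm of Nemhauser et al. (1978) achieves a $1-1/\mathrm e$ approximation ratio with $O(nk)$ evaluations, where $n$ is the number of items and $k$ is the cardinality constraint. Lazy evaluation (Minoux 1978) speeds it up in practice but not in the worst case. At a loss of $\epsilon$ in the ratio, descending thresholds reduce the cost to $O(\frac n\epsilon\log\frac n\epsilon)$ (Badanidiyuru and Vondrák 2014), and random sampling reduces it to $O(n\log\frac1\epsilon)$ (Mirzasoleiman et al. 2015). Kuhnle (2021) and Li et al. (2022) give deterministic algorithms with $O(n/\epsilon)$ evaluations. Both estimate the optimal value from an auxiliary set, which they then discard.

In the adaptive setting of Golovin and Krause (2011a), an item reveals its state only when it is selected, and selections are final. Hence there is no auxiliary set to observe and discard. Tang (2020) obtains linear time in this setting by evaluating a random sample in each round. This raises a question: can the sample be chosen deterministically, and how large must it then be? We answer this question for both problems in that paper.

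For a cardinality constraint, it suffices to sample the $\lceil \frac{n}{\epsilon k}\rceil$ items whose most recently evaluated marginal utilities are largest (Theorem 1). To our knowledge, this guarantee for lazy evaluation is new even in the non-adaptive setting. A more elaborate policy reduces the total cost to $(1+o(1))\frac{n}{2\mathrm e\epsilon}$ (Theorem 2), and this is optimal, including the constant (Theorem 3). Thus linear time does not require randomness, but removing it makes the dependence on $\epsilon$ exponentially worse.

For a partition matroid constraint, greedy policies achieve a ratio of $1/2$ with a superlinear number of evaluations (Golovin and Krause 2011b, Tang 2020). The linear-time policy of Tang (2020) is randomized, and its guarantee of about $0.19$ assumes fully adaptive submodularity. We achieve $1/2$ deterministically in linear time without that assumption, and show that $1/2$ is optimal for deterministic policies (Theorem 4).

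*Remark:* Our lower bounds concern policies that evaluate marginal utilities on top of states they have observed, as the adaptive policies above do. They do not apply to the classical value oracle, which evaluates arbitrary unselected sets. The expression $1-(1+1/c)^{-c}$ is known as the guarantee of the $c$-pass streaming algorithm of Norouzi-Fard et al. (2018), whose thresholds are set from the optimal value. Here it appears as a barrier for every deterministic way of scheduling evaluations.

## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$. The letter $e$ denotes an item, and $\mathrm e$ is the base of the natural logarithm.

### 2.1. Items and States

Let $E$ be a set of $n$ items and $O$ a finite set of states. A random realization $\Phi:E\to O$ is drawn from a prior, which may correlate the items. A *partial realization* $\psi$ assigns states to a subset $\mathrm{dom}(\psi)\subseteq E$. We write $\Phi\sim\psi$ if $\Phi$ extends $\psi$, and $\psi\subseteq\psi'$ if $\psi'$ extends $\psi$. Only partial realizations of positive probability are considered. The utility function is $f:2^E\times O^E\to\mathbb R_{\ge0}$.

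### 2.2. Adaptive Submodularity and Monotonicity

The conditional expected marginal utility of an item is
$$\Delta(e\mid\psi)=\mathbb E\big[f(\mathrm{dom}(\psi)\cup\{e\},\Phi)-f(\mathrm{dom}(\psi),\Phi)\mid\Phi\sim\psi\big].$$

**Definition 1** (Golovin and Krause 2011a). The function $f$ is *adaptive monotone* if $\Delta(e\mid\psi)\ge0$ for all $e$ and $\psi$. It is *adaptive submodular* if $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\mathrm{dom}(\psi')$.

We assume both properties throughout. Tang (2020) calls $f$ *fully adaptive submodular* if, for every $V\subseteq E$ and every $a$, the best expected marginal utility obtainable by adaptively selecting at most $a$ items of $V$ is nonincreasing in $\psi$. A monotone submodular set function, viewed as an instance with one state, has all three properties. Our lower bounds use only such instances.

### 2.3. Policies and Problem Formulation

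A policy $\pi$ selects items one at a time and observes their states. Its expected utility is $f_{avg}(\pi)$. It learns about the instance through these observations and through *evaluations*. An evaluation returns $\Delta(e\mid\psi)$ for any item $e$ and any $\psi$ contained in the current observation. A policy is *deterministic* if it uses no random bits. All bounds on the number of evaluations are worst-case bounds.

Let $\pi^{opt}$ be an optimal feasible policy with full knowledge of $f$ and the prior. We may take it to be deterministic. Let $O^*$ be the random set that it selects, and put
$$\mathrm{OPT}=f_{avg}(\pi^{opt})-\mathbb E f(\emptyset,\Phi).$$
For the policy under analysis, $e_r$ is its $r$-th item, $A_r=\{e_1,\dots,e_r\}$, and $\psi_r$ is the observation after $r$ selections. We write
$$g_r=\Delta(e_r\mid\psi_{r-1}),\qquad G_t=g_1+\dots+g_t.$$

The next lemma is the standard concatenation argument of Golovin and Krause (2011a). Its proof is in the Appendix.

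**Lemma 1.** *For a deterministic policy and a fixed $t$, the expected utility of the first $t$ selections is $\mathbb Ef(\emptyset,\Phi)+\mathbb EG_t$, and*
$$\mathrm{OPT}\le\mathbb E\Big[G_t+\sum_{e\in O^*}\Delta(e\mid\psi_t)\Big].$$

Since $f\ge0$, a ratio $\alpha\le1$ follows once the expected total gain is at least $\alpha\,\mathrm{OPT}$.

## 3. Adaptive Lazy Greedy Policy

Sections 3–5 concern a cardinality constraint $k\le n$. Our first policy, *Adaptive Lazy Greedy* $\pi^{lazy}$, stores a bound $u_e$ for each item, as in Minoux (1978). To *evaluate* $e$ is to replace $u_e$ by its marginal utility on top of the current observation. By Definition 1, the bounds are nonnegative, never increase, and dominate all current and future marginal utilities. The policy makes at most $q$ evaluations in a round and then commits, even if some other item still has a larger bound.

**Algorithm 1: Adaptive Lazy Greedy, $\mathrm{Lazy}(V,h,q)$**

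1. Set $u_e=\infty$ for all $e\in V$.
2. For $r=1,\dots,h$:
   - Let $S_r$ be the $q$ unselected items of $V$ with the largest bounds, or all of them if fewer remain.
   - Evaluate every item of $S_r$.
   - Select $e_r\in\arg\max_{e\in S_r}u_e$, observe its state, and set $u_{e_r}=0$.

Ties are always broken by a fixed order. The policy $\pi^{lazy}$ is $\mathrm{Lazy}(E,k,\lceil \frac{n}{\epsilon k}\rceil)$.

**Theorem 1.** *The deterministic policy $\pi^{lazy}$ achieves a $1-1/\mathrm e-\epsilon$ approximation ratio with at most $n/\epsilon+k$ evaluations.*

We prepare the proof with two lemmas about $\mathrm{Lazy}(V,h,q)$. Let $L=\lfloor |V|/q\rfloor$, and let $\theta_r=\max_{e\in V}u_e$ just before $e_r$ is selected. The sequence $\theta_r$ is nonincreasing, and $\theta_r\ge\Delta(e\mid\psi_{r-1})$ for all $e\in V$.

**Lemma 2.** *Under every realization, and for all weights $0\le w_1\le\dots\le w_h$,*
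$$\sum_{r=1}^hw_rg_r\ \ge\ \sum_{r=1}^{h-L}w_r\theta_{r+L}.$$
*In particular, if $h>L$ then $G_h\ge(h-L)\theta_h$.*

*Proof:* Fix $x>0$, and call round $r$ *bad* if $g_r<x\le\theta_r$. In a bad round, $\theta_r$ is the bound of an unselected item outside $S_r$. Hence $|S_r|=q$, and every item of $S_r$ has a bound of at least $x$ before the round and below $x$ after it. This happens to each item at most once, so at most $L$ rounds are bad.

The rounds with $\theta_r\ge x$ form a prefix $[T]$, and at least $T-L$ of them have $g_r\ge x$. Since the weights are nondecreasing,
$$\sum_{r=1}^hw_r\mathbf 1[g_r\ge x]\ \ge\sum_{r=1}^{T-L}w_r=\sum_{r=1}^{h-L}w_r\mathbf 1[\theta_{r+L}\ge x].$$
Integrating over $x>0$ proves the lemma. $\square$

**Lemma 3.** *For $h\le k$, the policy $\mathrm{Lazy}(E,h,q)$ satisfies $\mathbb EG_h\ge(1-\mathrm e^{-h/k}-L/k)\,\mathrm{OPT}$.*

*Proof:* Let $w_r=(1-1/k)^{h-r}$. Then
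$$G_h=\sum_{r=1}^hw_r\Big(g_r+\frac{G_{r-1}}k\Big)\ge\sum_{r=1}^{h-L}w_r\Big(\theta_{r+L}+\frac{G_{r+L-1}}k\Big).$$
The equality is a telescoping sum. The inequality uses Lemma 2 and $w_{r+L}\ge w_r$. By Lemma 1 and $|O^*|\le k$, each bracket on the right has expectation at least $\mathrm{OPT}/k$. Finally, $\frac1k\sum_{r\le h-L}w_r\ge1-(1-1/k)^h-L/k$. $\square$

*Proof of Theorem 1:* The number of evaluations is at most $kq\le n/\epsilon+k$. The ratio follows from Lemma 3 with $h=k$ and $L\le\epsilon k$. $\square$

## 4. Adaptive Sweeping Greedy Policy

We next reduce the leading constant from $1$ to $\frac1{2\mathrm e}$. The policy *Adaptive Sweeping Greedy* $\pi^{sweep}$ makes $c$ sweeps over the items. A sweep splits $E$ into $m$ blocks of equal weight, and for each block it selects an item at least as good as the best one in that block. Its average gain therefore dominates the weighted average of the remaining marginal utilities.

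We would like these weights to lie on $O^*$, which is unknown. We use the multiplicative weights rule of Freund and Schapire (1997) instead. The few items on which this rule falls behind are placed on a watch list $H$ and tracked closely.

Fix an integer $c\ge256$ with $k\ge c^2$, and set
$$m=\big\lfloor(1-c^{-1/4})k/c\big\rfloor,\qquad h=k-cm,\qquad q=\lceil c^{9/8}n/k\rceil,$$
$$\delta=m/k,\qquad \sigma=c^{-7/8},\qquad\lambda=c^{3/8},\qquad w_j=(1+\delta)^{j-c-1}.$$
With $L=\lfloor n/q\rfloor$, these choices give
$$c^{-1/4}k\le h\le2c^{-1/4}k,\qquad L\le c^{-9/8}k\le h/2,\qquad\delta\le1/c.\tag{1}$$

We also use lazy evaluation with a tolerance, an idea that appears in Wei et al. (2014). The subroutine $\mathrm{Refresh}(V,\tau)$ repeatedly evaluates the unselected item of $V$ with the largest bound. It stops after the first evaluation that lowers a bound by at most $\tau$, and does nothing if $V$ has no unselected item. The last value it computes is at least $u_e-\tau$ for every $e\in V$.

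**Algorithm 2: Adaptive Sweeping Greedy $\pi^{sweep}$**

1. Run $\mathrm{Lazy}(E,h,q)$ and keep its bounds. Set $M=\theta_h$, $H=\emptyset$, and $R(e)=0$ for all $e$.
2. For $j=1,\dots,c$:
   - Split $[0,1)$ into half-open intervals $I_e$, $e\in E$, with lengths $|I_e|$ proportional to $\exp(\lambda R(e))$.
   - For $i=1,\dots,m$:
     - Evaluate each unselected item whose interval meets $[\frac{i-1}m,\frac im)$.
     - Run $\mathrm{Refresh}(E,\sigma M)$ and $\mathrm{Refresh}(H,M/c^2)$.
     - Select the best item evaluated in this round, observe its state, and set its bound to $0$.
   - Let $\bar g_j$ be the average gain in this sweep, and put $a_j(e)=\max\{u_e,\ \max_{e'}u_{e'}-\sigma M\}$.
   - For all $e$, add $w_j(a_j(e)-\bar g_j)/M$ to $R(e)$.
   - Add to $H$ every item with $\exp(\lambda R(e))\ge c^3$.

By Lemma 2 and (1),
$$kM\le2c^{1/4}G_h.\tag{2}$$
In particular, $M$ is finite. If $M=0$, all later gains and bounds vanish, and we read $0/0$ as $0$.

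**Lemma 4.** *Under every realization, $|H|\le2n/c^2$, and at termination $R(e)\le5c^{-3/8}\ln c$ for all $e$.*

*Proof:* Fix sweep $j$, and let $\theta=\max_eu_e$ at its end. All $a_j(e)$ lie in $[\theta-\sigma M,\theta]$. Because of the first call to Refresh, every gain in the sweep is at least $\theta-\sigma M$.

If $I_e$ meets $[\frac{i-1}m,\frac im)$, then $e$ is either evaluated in round $i$ of the sweep or already has bound $0$. In both cases, $a_j(e)$ is at most the gain of that round. Integrating over $[0,1)$ gives
$$\sum_e|I_e|\,a_j(e)\le\bar g_j.$$

Thus, if $e$ is drawn with probability $|I_e|$, the increment of $\lambda R(e)$ has nonpositive mean and lies in an interval of length $\lambda\sigma=c^{-1/2}$. Hoeffding's lemma (Hoeffding 1963) states that a variable $X$ confined to an interval of length $\ell$ satisfies $\mathbb E\exp(X)\le\exp(\mathbb EX+\ell^2/8)$. Hence $\sum_e\exp(\lambda R(e))$ grows by a factor of at most $\exp(\frac1{8c})$ per sweep, and it stays below $2n$. Each sweep therefore adds at most $2n/c^3$ items to $H$, which proves the first claim.

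Between sweeps, an item outside $H$ has $R(e)<3c^{-3/8}\ln c$. One sweep increases $R(e)$ by at most $\sigma$, since $a_j(e)\le\theta\le\bar g_j+\sigma M$. Once $e$ is in $H$, the second call to Refresh ensures $a_j(e)\le\bar g_j+M/c^2$, so each further sweep adds at most $c^{-2}$. Altogether,
$$R(e)\le3c^{-3/8}\ln c+\sigma+1/c\le5c^{-3/8}\ln c.\qquad\square$$

**Theorem 2.** *The deterministic policy $\pi^{sweep}$ uses at most $(c+3c^{7/8}+6)n$ evaluations, and its approximation ratio is at least*
$$1-\mathrm e^{-1+1/(2c)}-11c^{-9/8}\ln c.$$

*Proof:* We first count evaluations. Step 1 uses at most $hq\le2c^{7/8}n+k$, and the blocks use at most $c(n+m)\le cn+k$. After Step 1, all bounds lie in $[0,M]$, and every evaluation in a call to Refresh except the last lowers a bound by more than the tolerance. Hence the calls on $E$ use at most $n/\sigma+k$ evaluations in total. The calls on $H$ use at most $c^2|H|+k\le2n+k$, by Lemma 4. Summing and using $k\le n$ gives the stated bound.

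We next bound the ratio. Let $D_j=\mathrm{OPT}-\mathbb EG_{h+jm}$, so that $k\,\mathbb E\bar g_j=(D_{j-1}-D_j)/\delta$. Since $a_j(e)\ge\Delta(e\mid\psi_{h+jm})$ and $|O^*|\le k$, Lemma 1 gives
$$D_j\le\frac{D_{j-1}-D_j}\delta+\mathbb E\sum_{e\in O^*}\big(a_j(e)-\bar g_j\big).$$
Multiplying by $\delta w_j$ and summing over $j\in[c]$, we obtain
$$D_c-(1+\delta)^{-c}D_0\le\delta\,\mathbb E\Big[M\sum_{e\in O^*}R(e)\Big]\le10c^{-9/8}\ln c\cdot\mathrm{OPT}.\tag{3}$$
The second inequality uses Lemma 4, (1), (2), and $\mathbb EG_h\le\mathrm{OPT}$. Lemma 4 holds for every item under every realization, so the dependence of $O^*$ on $\Phi$ causes no difficulty.

By Lemma 3, $D_0\le(\mathrm e^{-h/k}+c^{-9/8})\mathrm{OPT}$. Moreover, $(1+\delta)^{-c}\le1$ and
$$(1+\delta)^{-c}\le\exp(-c\delta+c\delta^2/2)\le\exp\Big(-1+\frac hk+\frac1{2c}\Big).$$
Substituting into (3) gives $D_c\le(\mathrm e^{-1+1/(2c)}+11c^{-9/8}\ln c)\,\mathrm{OPT}$. $\square$

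The error term decays slowly, so this policy serves to identify the optimal constant. The policy $\pi^{lazy}$ is the practical one.

## 5. A Matching Lower Bound

We now simulate an arbitrary deterministic policy and construct a one-state instance as it runs. On such an instance, an evaluation asks for $f(T\cup\{e\})-f(T)$, where $T$ consists of selected items.

If the policy stops early, we append arbitrary feasible selections, which cannot reduce its utility. Evaluations after the last selection are ignored. For $0\le t<k$, *period $t$* runs from just after the $t$-th selection until the next selection.

### 5.1. A Family of Hard Functions

Suppose that each item has numbers $v_e(0)\ge\dots\ge v_e(k)\ge0$. Define
$$C_t=\sum_{i=1}^tv_{e_i}(i-1),\qquad f_t(Y)=\min_{0\le j\le t}\Big\{C_j+\sum_{e\in Y\setminus A_j}v_e(j)\Big\},\qquad f=f_k.$$
For $e\notin A_t$, call $(e,t)$ *safe* if $v_e(j)\ge v_e(t)-(C_j-C_t)$ for all $j\ge t$. The proof of the next lemma is in the Appendix.

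**Lemma 5.** *The function $f$ is monotone and submodular, with $f(\emptyset)=0$ and $f(A_k)\le C_k$. Moreover, $f(Y)=f_t(Y)$ whenever $Y\subseteq A_t$, or $Y\subseteq A_t\cup\{e\}$ for a safe pair $(e,t)$.*

An adversary may therefore answer evaluations in period $t$ using $f_t$, which does not depend on later periods. It only has to ensure that $(e,t)$ is safe for each unselected item $e$ evaluated in that period.

### 5.2. The Trade-off between Evaluations and Approximation Ratio

**Theorem 3.** *Let $c\ge1$ be real, and let $\gamma=k/n+2\sqrt{\ln(k+1)/k}$. Every deterministic policy that uses at most $cn$ evaluations has approximation ratio at most*
$$1-(1+1/c)^{-c}+4\gamma.$$

*Proof:* We may assume $\gamma\le1/2$, so that $n\ge2k$ and $k\ge2$. Put $\rho=(1+1/c)^{-c}$.

*The adversary.* It maintains a value $v_e$ for each item, initially $1$, and a total $C$, initially $0$. Let $\bar v$ be the average of all $n$ values, and define the *level*
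$$y=\exp\Big(\frac{k(1-\bar v)-C}{\sqrt k}\Big).\tag{4}$$
Whenever an unselected item $e$ is evaluated or is about to be selected, the adversary compares $v_e$ with $y$. If $v_e>y$, it lowers $v_e$ continuously, which raises $y$, until the two are equal. We call this a *drop*. When $e$ is selected, $C$ increases by $v_e$, and $v_e$ never changes again.

Let $v_e(t)$ be the value at the end of period $t$, and put $v_e(k)=v_e(k-1)$. During period $t$, we have $C=C_t$ and the level can only rise. Hence $v_e(t)$ is fixed once $e$ has been compared in that period, and the adversary can answer using $f_t$. The level starts at $1$ and rises only to the value of an item, so $y\le1$ throughout. By (4),
$$C_t+\frac kn\sum_{e\in E}v_e(t)\ge k\qquad(0\le t\le k).\tag{5}$$

*The answers are consistent.* Suppose that $e$ is evaluated in period $t$, and let $y_0\ge v_e(t)$ be the level just afterwards. Since $\bar v$ never increases, the level from then until the end of period $j$ is at least
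$$y_0\exp\big(-(C_j-C_t)/\sqrt k\big)\ge v_e(t)-(C_j-C_t).$$
Any later drop sets $v_e$ to the current level, so $(e,t)$ is safe. By Lemma 5, every answer agrees with $f$. The policy, being deterministic, selects exactly $A_k$ when it is run on $f$.

*The policy gains little.* We track $z=1/y$. Consider a drop from $(1+a)y'$ to the new level $y'$, and put $z'=1/y'$. By (4), $z=z'\exp(\sqrt k\,ay'/n)$, so
$$z-z'\ge a\sqrt k/n.$$
A selection adds some $g\le y\le1$ to $C$. Since $\exp(x)-1\le x+x^2$ on $[0,1]$, it increases $z$ by
$$z\big(\exp(g/\sqrt k)-1\big)\le1/\sqrt k+1/k.$$
Let $a_1,\dots,a_N$ be the parameters of all drops, where $N\le cn+k$. From now on, $z$, $v_e$ and $\bar v$ denote final values. Summing the changes in $z$, which starts at $1$, gives
$$\frac1n\sum_{i=1}^Na_i\le1+\frac{2-z}{\sqrt k}.\tag{6}$$

The tangent to $\ln(1+a)$ at $a=1/c$ gives $\ln(1+a)\le\mu+\nu a$, where
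$$\nu=\frac c{c+1},\qquad\mu=\ln\Big(1+\frac1c\Big)-\frac1{c+1}\in[0,1],\qquad c\mu+\nu=\ln\frac1\rho.$$
Together with (6), this yields
$$-\frac1n\sum_e\ln v_e=\frac1n\sum_{i=1}^N\ln(1+a_i)\le\ln\frac1\rho+\frac kn+\frac{\nu(2-z)}{\sqrt k}.$$
The arithmetic–geometric mean inequality and $\exp(-x)\ge1-x$ now give $\bar v\ge\rho-k/n-\rho\nu(2-z)/\sqrt k$. By (4),
$$\frac{C_k}k=1-\bar v+\frac{\ln z}{\sqrt k}\le1-\rho+\frac kn+\frac{2\rho\nu+\ln z-\rho\nu z}{\sqrt k}.$$
For $c\ge1$, we have $\rho\nu=(1+1/c)^{-c-1}\in[1/4,1/\mathrm e]$. Also $\ln z-z/4\le\ln4-1$. The last numerator is therefore less than $2$, and
$$f(A_k)\le C_k\le(1-\rho+\gamma)k.\tag{7}$$

*The optimum is large.* Let $Y$ be a uniformly random $k$-subset of $E\setminus A_k$. All values lie in $[0,1]$, so (5) gives
$$\mathbb E\Big[C_t+\sum_{e\in Y}v_e(t)\Big]\ge k-k^2/n\qquad(0\le t\le k).$$
A sum of $k$ values sampled without replacement from a population in $[0,1]$ falls at least $s$ below its mean with probability at most $\exp(-2s^2/k)$ (Hoeffding 1963). Take $s=\sqrt{k\ln(k+1)}$. A union bound over the $k+1$ choices of $t$ shows that some $Y$ has
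$$f(Y)\ge k-k^2/n-s\ge(1-\gamma)k.$$
By (7), the ratio is at most $(1-\rho+\gamma)/(1-\gamma)\le1-\rho+4\gamma$. $\square$

**Corollary 1.** *Let $\epsilon\to0$, with $k\ge\epsilon^{-3}$ and $n\ge k\epsilon^{-2}$. The minimum number of evaluations with which a deterministic policy achieves a $1-1/\mathrm e-\epsilon$ approximation ratio is*
$$(1+o(1))\,\frac n{2\mathrm e\epsilon}.$$

*Proof:* The ratio in Theorem 2 is $1-1/\mathrm e-\frac1{2\mathrm ec}-O(c^{-9/8}\ln c)$. For small $\epsilon$, the choice $c=\lceil(1+\epsilon^{1/9})/(2\mathrm e\epsilon)\rceil$ satisfies its hypotheses and gives the upper bound.

For the lower bound, $\gamma=o(\epsilon)$, so Theorem 3 forces $(1+1/c)^{-c}\le1/\mathrm e+(1+o(1))\epsilon$. The left side decreases in $c$ and equals $1/\mathrm e+\frac1{2\mathrm ec}+O(c^{-2})$. Hence $c\ge(1-o(1))/(2\mathrm e\epsilon)$. $\square$

*Remark:* Theorem 3 also holds if the policy may submit hypothetical partial realizations, provided that it accesses the prior only through the oracle and that the oracle rejects those of probability zero. Use more than $cn$ states and a prior concentrated on one realization. The adversary rejects every query that guesses the state of an unselected item. When an item is selected, or when the run ends, it receives a state that was never guessed for it.

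## 6. Generalized Adaptive Lazy Greedy Policy

We finally consider a partition $B_1,\dots,B_b$ of $E$ with capacities $1\le d_i\le|B_i|$. A feasible policy selects at most $d_i$ items from $B_i$. Call $B_i$ *small* if $d_i\le17$, and *large* otherwise.

The policy *Generalized Adaptive Lazy Greedy* $\pi^{glazy}$ handles small groups by the locally greedy rule (Fisher et al. 1978, Tang 2020). It visits each large group twice, and the second visit compensates for the loss from lazy evaluation.

**Algorithm 3: Generalized Adaptive Lazy Greedy $\pi^{glazy}$**

- *Stage 0.* For each small $B_i$, repeat $d_i$ times: evaluate all its unselected items and select the best.
- *Stages 1 and 2.* In each stage, run $\mathrm{Lazy}(V_i,\lfloor d_i/2\rfloor,\lceil18|B_i|/d_i\rceil)$ for every large $B_i$. Here $V_i$ is the set of currently unselected items of $B_i$.

All evaluations are made on top of the entire current observation.

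**Theorem 4.** *The deterministic policy $\pi^{glazy}$ achieves a $1/2$ approximation ratio with at most $19n$ evaluations. Conversely, for $b$ groups with two items and capacity one each, every deterministic policy has ratio at most $\frac12+\frac1{2b}$, regardless of its number of evaluations.*

*Proof:* A small group uses at most $17|B_i|$ evaluations. A large group uses at most $d_i\lceil18|B_i|/d_i\rceil\le19|B_i|$.

Let $\Gamma_s$ be the total gain in Stage $s$. Each gain in a small group dominates every later marginal utility in that group. After Stage 0, the marginal utilities of the items of $O^*$ in small groups therefore sum to at most $\Gamma_0$.

Each call to Lazy on a large group has
$$h-L\ge\frac{d_i-1}2-\frac{d_i}{18}\ge\frac5{12}d_i.$$
By Lemma 2, after Stage $s\in\{1,2\}$ the marginal utilities of the items of $O^*$ in large groups sum to at most $\frac{12}5\Gamma_s$. Applying Lemma 1 after each of these stages gives
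$$\mathrm{OPT}\le\mathbb E\big[2\Gamma_0+\tfrac{17}5\Gamma_1\big],\qquad\mathrm{OPT}\le\mathbb E\big[2\Gamma_0+\Gamma_1+\tfrac{17}5\Gamma_2\big].$$
Combine these with weights $\frac7{17}$ and $\frac{10}{17}$. Since $\frac75+\frac{10}{17}<2$, we get $\mathrm{OPT}\le2\,\mathbb E[\Gamma_0+\Gamma_1+\Gamma_2]$.

For the converse, use Section 5.1 with $k=b$. For both items $e$ in the group of $e_i$, set
$$v_e(t)=1-\min\{t,i-1\}/b.$$
These numbers are known at the start of period $t$, because every unused group has value $1-t/b$. We have $v_e(j-1)-v_e(j)\le1/b\le C_j-C_{j-1}$, so every pair is safe. By Lemma 5, the policy obtains at most $C_b=(b+1)/2$.

The set $Y=E\setminus A_b$ is feasible. Since $C_t=t-\frac{t(t-1)}{2b}$, for every $t$ we have
$$C_t+\sum_{e\in Y}v_e(t)=2C_t+(b-t)(1-t/b)=b+t/b.$$
Hence $f(Y)=b$, and the ratio is at most $\frac{b+1}{2b}$. $\square$

*Remark:* Randomness helps here as well. On one-state instances with unit capacities, visiting the groups greedily in random order achieves a ratio of $0.5096$ (Buchbinder et al. 2018).

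## 7. Conclusion

Deterministic policies can maximize adaptive submodular functions in linear time. Under a cardinality constraint, the optimal cost of a $1-1/\mathrm e-\epsilon$ ratio on large instances is $(1+o(1))\frac n{2\mathrm e\epsilon}$ evaluations, whereas $O(n\log\frac1\epsilon)$ suffice with randomness. Under a partition matroid constraint, the optimal deterministic ratio is $1/2$, and $19n$ evaluations attain it. Two questions remain: how many random bits are needed to overcome the $n/\epsilon$ barrier, and whether that barrier persists when arbitrary unselected sets can be evaluated.

## Appendix

*Proof of Lemma 1:* If a deterministic policy can reach an observation $\psi$, then it does so exactly when $\Phi\sim\psi$. Its next item $e$ therefore adds $\Delta(e\mid\psi)$ in conditional expectation. Summing over the selections proves the first claim.

Now consider $\mathbb Ef(A_t\cup O^*,\Phi)$. We can select this union by running $\pi^{opt}$ and then the first $t$ rounds of our policy from a fresh start. By adaptive monotonicity, its expected utility is at least $f_{avg}(\pi^{opt})$.

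We can also run the two policies in the opposite order. Then each $e\in O^*$ is chosen at an observation extending $\psi_t$, where its marginal utility is at most $\Delta(e\mid\psi_t)$. The same expected utility is thus at most $\mathbb E[f(\emptyset,\Phi)+G_t+\sum_{e\in O^*}\Delta(e\mid\psi_t)]$. $\square$

*Proof of Lemma 5:* Each term in the minimum is nonnegative and monotone in $Y$. The terms $j=0$ and $j=k$ give $f(\emptyset)=0$ and $f(A_k)\le C_k$.

Submodularity is a case of minimization over a lattice (Topkis 1978), and we verify it directly. Write $U_j(Y)=\sum_{e\in Y\setminus A_j}v_e(j)$, which is additive in $Y$ and nonincreasing in $j$. Let $i$ and $j$ attain the minima for $Y$ and $Z$, with $i\ge j$ by symmetry. Using index $i$ for $Y\cup Z$ and index $j$ for $Y\cap Z$ gives
$$f(Y\cup Z)+f(Y\cap Z)-f(Y)-f(Z)\le U_i(Z\setminus Y)-U_j(Z\setminus Y)\le0.$$

For the last claim, we show that no term $j>t$ is smaller than term $t$. If $Y\subseteq A_t$, these terms are $C_j\ge C_t$. Otherwise $Y\setminus A_t=\{e\}$, and term $t$ is $C_t+v_e(t)$. If $e\notin A_j$, then term $j$ is $C_j+v_e(j)$, which is at least as large by safety. If $e=e_i$ with $t<i\le j$, then term $j$ is
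$$C_j\ge C_i=C_{i-1}+v_e(i-1)\ge C_t+v_e(t),$$
again by safety. $\square$
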